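\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SM}{\mathrm{SM}}

\title{Local slack variables on decision diagrams:\\
sandwiching halfspaces without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that slack variables attached to small sets of edges suffice to count
the violated constraints of a decision diagram up to a small error.
Consider a diagram of depth at most $2^h$ and a Markov distribution on its
paths, such as the uniform one. We show that every halfspace $f$ over the paths
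lies between two polynomials in the edge indicators, of degree
$O(\eps^{-2}h^5\log^3(2h/\delta))$, whose expectations differ by at most
$\eps\,\E f+\delta$. The degree does not depend on the width, the weights or the
transition probabilities, and no mixing is assumed.
Thus the theorem that bounded independence fools halfspaces extends, with
polylogarithmic degree, to all finite Markov chains and all finite graphical
models of bounded treewidth. Some diagrams need degree $\Omega(h)$ even for
constant error.
We then apply the result to the $1$-norm regularized soft margin optimization.
The edge-slack formulation of Kurokawa et al.\ is the first level of a hierarchy.
A level polylogarithmic in the depth, $1/\nu$ and $1/\delta$ attains the true
soft margin up to an additive $\delta$ and a factor $1+\eps$ in the parameter
$\nu$, for any fixed $\eps$. This replaces the slack variables of the individual
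instances, but keeps their constraints.
We also obtain a testable agnostic learner for halfspaces under any given Markov
distribution on a diagram, running in quasi-polynomial time for fixed error.
\end{abstract}

\section{Introduction}
Computation on compressed data aims to replace the size of a data set by the size
of its description. For linear constraints, Kurokawa et al.~\cite{kurokawa}
achieve this with a non-deterministic zero-suppressed decision diagram (NZDD).
Each constraint is a path, and one potential per node enforces all constraints at
once. The method meets an obstacle when constraints may be violated, as in soft
margin optimization, because each of the $m$ constraints then has its own slack
variable. Their remedy is to put slack variables on the edges and to add them up
along each path. This did well in their experiments, but it has no approximation
guarantee. In fact, it collapses to the hard margin as soon as every edge is used
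by a $\nu$ fraction of the paths (Section~\ref{sec:soft}).

The question behind their formulation is how local slack can be.
Let $S(P)=\sum_{e\in P}g_e$ be the length of a path $P$, and call $P$ violated
if $S(P)\le\theta$. We allow slack of the form
\begin{equation}\label{eq:local}
  \xi(P)=\sum_{F\subseteq E,\ |F|\le r}\beta_F\,\one[F\subseteq P],
  \qquad \beta_F\in\R .
\end{equation}
It must be nonnegative, be at least $1$ on every violated path, and have an
average close to the fraction of violated paths. Edge slack is the case $r=1$,
and unrestricted slack is the case where $r$ is the depth. How large must $r$ be?

By linear programming duality, this asks when the frequencies of sets of $r$
edges determine the distribution of every linear function of the path.
For the diagram of the full cube $\{0,1\}^n$, the answer is the theorem that
bounded independence fools halfspaces~\cite{dgjsv}. A general diagram is a Markov
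chain with arbitrarily many states. It may never mix, its transitions may be
arbitrarily rare, and a single edge may determine the scale of all later weights.

In this paper, we answer the question up to a polynomial.
For a diagram of depth at most $2^h$ with a Markov distribution on its paths,
\[
   r=O\big(\eps^{-2}h^5\log^3(2h/\delta)\big)
\]
suffices for relative error $\eps$ plus additive error $\delta$
(Theorem~\ref{thm:main}). Some diagrams need $r=\Omega(h)$ for constant error
(Theorem~\ref{thm:lower}). Table~\ref{tab:summary} compares the result with
previous work. The main differences are that (i) we assume neither independence
nor mixing, (ii) our bounds hold on every path, rather than only on average, and
(iii) rare events are approximated with relative error.

\begin{table}[h]
\centering
\caption{Low-degree approximations of halfspaces. A sandwich is a pair of
pointwise upper and lower bounds.}\label{tab:summary}
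\begin{tabular}{lllll}\toprule
 & distribution & type & error & degree\\\midrule
\cite{dgjsv} & uniform on the cube & sandwich & $\eps$ & $\tilde O(\eps^{-2})$\\
\cite{gowz} & product, atoms $\ge\alpha$ & sandwich & $\eps$
   & $\tilde O(\eps^{-2})\,\mathrm{poly}(1/\alpha)$\\
\cite{bow} & product & mean square & $\eps$ & $O(\eps^{-2})$\\
\cite{cgmv} & high-temperature Ising & average & $\eps$ & $\tilde O(\eps^{-2})$\\
Ours & Markov, depth $\le 2^h$ & sandwich & $\eps\,\E f+\delta$
   & $O(\eps^{-2}h^5\log^3(2h/\delta))$\\\bottomrule
\end{tabular}
\end{table}

We give three applications. First, slack of the form~\eqref{eq:local} recovers
the true soft margin to additive precision $\delta$, with $r$ polylogarithmic in
$1/\delta$, if the parameter $\nu$ may change by a factor $1+\eps$
(Corollary~\ref{cor:soft}). Second, local statistics certify that a sample of
paths, which need not compress at all, agrees with a given Markov distribution on
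every halfspace (Corollary~\ref{cor:cert}). Third, for a given Markov
distribution, halfspaces can be learned under arbitrary label noise by a linear
program whose size depends only on the diagram and the error. The distributional
assumption is tested by the learner (Corollary~\ref{cor:learn}).
We do not claim a compact extended formulation of the soft margin problem:
for $r>1$ our program has few slack variables but still has $\Theta(m)$
constraints.

\section{Related work}
NZDDs were introduced by Fujita et al.~\cite{fujita} to run boosting on
compressed samples. In the language of robust optimization, the edge slack
of~\cite{kurokawa} is an affine decision rule~\cite{bental},
and~\eqref{eq:local} is a polynomial one. For a fixed halfspace, the fraction of
violated paths can be approximated by dynamic programming~\cite{gkm}. That does
not show that the fraction is determined by local statistics.

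Sandwiching polynomials were used by Bazzi~\cite{bazzi} and
Razborov~\cite{razborov} for DNF formulas and by Braverman~\cite{braverman} for
constant-depth circuits. For halfspaces they are known on the
cube~\cite{dgjsv,dkn} and under hypercontractive product
distributions~\cite{gowz}. They are the standard tool for testable
learning~\cite{rv,gkk}. Approximation on average is weaker, and it suffices for
ordinary agnostic learning~\cite{kkms}. It is known for arbitrary product
distributions~\cite{bow}. Its study for dependent data began with~\cite{km}.
Recent results assume high temperature~\cite{cgmv} or a local
sampler~\cite{feng}. We know of no published sandwiching bound for halfspaces
under general Markov chains.

Our proof borrows several ideas. Passing to independent seeds and averaging them
out follows the sampler-and-inverter method of~\cite{fjs}, also used
in~\cite{feng}. The second half of Lemma~\ref{lem:and} is Razborov's
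argument~\cite{razborov}. Our measure of dispersion is the one in Esseen's
concentration inequality~\cite{esseen}. The choice of scale resembles priority
sampling~\cite{dlt}, and it takes the place of the critical index
in~\cite{dgjsv,gowz}. Lemma~\ref{lem:shift} is a local tail bound in the spirit
of~\cite{dl}, and Lemma~\ref{lem:poly} uses Fourier mollification as
in~\cite{dkn}.

\section{Preliminaries}
\begin{definition}[NZDD~\cite{fujita,kurokawa}]
An NZDD $G=(V,E,\Sigma,\Phi)$ is a directed acyclic multigraph with one root and
one leaf, together with labels $\Phi(e)\subseteq\Sigma$. The labels along any
root-to-leaf path are disjoint, and different paths have different unions of
labels.
\end{definition}

Let $\calP_G$ be the set of root-to-leaf paths, each viewed as a set of edges.
The depth of $G$ is $\max_{P\in\calP_G}|P|$. A \emph{halfspace} is a function
$f(P)=\one[S(P)\le\theta]$, where $S(P)=\sum_{e\in P}g_e$ and $g_e,\theta\in\R$.
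Taking $g_e=\sum_{j\in\Phi(e)}w_j$ gives every linear classifier on the sets
represented by $G$. Our upper bounds use nothing else about the labels.

A distribution $\mu$ on $\calP_G$ is \emph{Markov} if $\mu(P)=\prod_{e\in P}p_e$,
where the $p_e$ are positive and sum to $1$ over the edges leaving each non-leaf
node. The uniform distribution is Markov. A function of the
form~\eqref{eq:local} has \emph{order} $r$, and the \emph{weight} of that
representation is $\sum_F|\beta_F|$.

We use the Efron--Stein decomposition~\cite[Section 8.3]{odonnell}. A bounded
function $F$ of independent random variables $U_1,U_2,\dots,U_n$ is an
orthogonal sum $F=\sum_A F_A$, where
$F_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\E[F\mid U_{A'}]$. In particular
$\|F_A\|_\infty\le2^{|A|}\|F\|_\infty$. We say that $F$ has \emph{degree} $k$ if
it is a sum of bounded functions of at most $k$ variables each. Equivalently,
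$F_A=0$ for $|A|>k$. We write $F^{\le k}=\sum_{|A|\le k}F_A$.

Finally, a sum $X$ of independent $[0,1]$-valued variables satisfies the Chernoff
bound $\Pr[X\le\E X/2]\le e^{-\E X/8}$.

\section{Local slack for linear constraints on NZDDs}\label{sec:main}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $G$ have depth at most $2^h$, where $h\ge1$ is an integer. Let $\mu$ be a
Markov distribution on $\calP_G$, and let $\eps,\delta\in(0,1/2]$. There are
\[
  r=O\big(\eps^{-2}h^5\log^3(2h/\delta)\big),\qquad B=(2|E|)^{O(r)},
\]
with absolute implied constants, for which the following holds. Every halfspace
$f$ has functions $\xi^-,\xi^+$ of order $r$ and weight at most $B$ such that
\[
  \xi^-\le f\le\xi^+\ \text{ on }\calP_G,\qquad
  \E_\mu[\xi^+-\xi^-]\le\eps\,\E_\mu f+\delta .
\]
\end{theorem}

We first describe the idea. We generate the path by repeatedly sampling
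midpoints, and we write $S$ as a sum of one increment per midpoint. We then rank
the increments and single out the first $K+1$. They determine a center and a
scale $\lambda$, both depending on the path. The sum $S$ is within $O(K\lambda)$
of the center with overwhelming probability, yet it rarely comes close to
$\theta$ on the scale $\lambda$. Hence a univariate polynomial of degree $K$
decides the halfspace. The event that $K+1$ given increments rank first is a
conjunction along a tree, and we show that such conjunctions have very accurate
sandwiches.

\subsection{Tree sources}
We prove the theorem in a more general setting. Take a complete binary tree of
height $h$ with root $o$, and let $N=2^h$. The children of an internal node $I$
are $I0$ and $I1$. The \emph{branch} of $I$ consists of $I$ and its ancestors, so
it has at most $h$ nodes.

\begin{definition}[Tree source]
Each node $I$ has a type $Y_I$ in a finite set, and $Y_o$ is fixed. Each internal
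node has a seed $U_I$, the seeds are independent, and $(Y_{I0},Y_{I1})$ is a
function of $(Y_I,U_I)$. Each seed also contains an independent uniform number
$R_I\in(0,1]$ that does not affect the types.
\end{definition}

\begin{theorem}\label{thm:tree}
For a tree source, let $S=\sum_I g_I(Y_I)$, where the $g_I$ are real functions
and $I$ ranges over all nodes. Let $f=\one[S\le\theta]$ and
$\eps,\delta\in(0,1/2]$. There are functions $F^-\le f\le F^+$ of degree
$k=O(\eps^{-2}h^5\log^3(2h/\delta))$ in the seeds, with
$\|F^\pm\|_\infty\le N^{O(k)}$ and $\E[F^+-F^-]\le\eps\,\E f+\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:tree}]
We may take $h$ minimal, so that $N\le2|E|$. Put the leaf in layer $N$. Put every
other node in the layer given by the length of a longest path to it from the
root. Subdivide the edges so that every path takes one step per layer, and put
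$g_e$ on the first piece of $e$.

The nodes of the tree are the dyadic intervals $[a,b]\subseteq[0,N]$. If
$b-a\ge2$, the type is the pair of nodes visited in layers $a$ and $b$. If
$b-a=1$, it is the step taken. The seed $U_I$ contains a table that lists, for
each possible type of $I$, an independent draw from the conditional law of the
two child types. By the Markov property, this tree source generates $\mu$.

Let $\xi^\pm(P)=\E[F^\pm\mid P]$. The inequalities and expectations are
preserved. Fixing $P$ fixes one entry in each table. So the seeds remain
independent given $P$, and the conditional law of $U_I$ depends only on
$(Y_I,Y_{I0},Y_{I1})$. This triple is determined by the original edges that $P$
uses at three fixed steps. Hence $\E[F^\pm_A\mid P]$ is a function of the edges
used at $3|A|$ fixed steps. Expanding over those edges gives order $3|A|$ and
weight at most $|E|^{3|A|}2^{|A|}\|F^\pm\|_\infty$. There are at most $N^k$ sets
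$A$ with $|A|\le k$, so $r=3k$ works.
\end{proof}

\subsection{Technical lemmata}
From now on, sums and products over $I$ range over internal nodes unless stated
otherwise. We start with conjunctions.

\begin{lemma}\label{lem:and}
Let the seeds be arbitrary independent variables, and let $A=\prod_I X_I$, where
$X_I\in\{0,1\}$ depends only on the seeds on the branch of $I$. For
$\gamma\in(0,1)$ there are $A^-\le A\le A^+$ of degree $d=O(h\log(N/\gamma))$
with $\E[A^+-A^-]\le\gamma$ and $\|A^\pm\|_\infty\le N^{O(d)}$.
\end{lemma}
\begin{proof}
Let $z=2^{1/h}$ and $\Gamma(F)=\sum_{T}z^{|T|}\|F_T\|_2^2$, where $T$ ranges over
sets of seeds. Note that $\Gamma$ is multiplicative on functions of disjoint sets
of seeds. Consider a subtree with $j$ levels of internal nodes, fix the seeds
above it, and let $F$ be the product of the $X_I$ in it. We claim that
\[
   \Gamma(F)\le q^{\alpha_j},\qquad q=\E F,\quad \alpha_j=2-z^j .
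\]
This is clear if $j=0$ or $q=0$. Otherwise, let $F^u$ be the restriction of $F$
when the top seed equals $u$. It is either zero or a product of two such
functions on the child subtrees. By induction,
$\Gamma(F^u)\le(\E F^u)^{\alpha_{j-1}}$. Separating the components that involve
the top seed gives
\[
  \Gamma(F)=z\,\E_u\Gamma(F^u)-(z-1)\Gamma(\E_uF^u)
  \le z\,q^{\alpha_{j-1}}-(z-1)q^2 .
\]
Here we used Jensen's inequality with $0<\alpha_{j-1}\le1$, and
$\Gamma(\E_uF^u)\ge q^2$. Now
$\alpha_{j-1}=\frac1z\alpha_j+\frac{z-1}{z}\cdot2$, and $x\mapsto q^x$ is convex.
So the right-hand side is at most $q^{\alpha_j}$, proving the claim.
For $j=h$ we get $\Gamma(A)\le1$, and hence
\begin{equation}\label{eq:tail}
   \|A-A^{\le \ell}\|_2^2\le2^{-\ell/h}\qquad\text{for all }\ell .
\end{equation}

Number the internal nodes $1,\dots,N-1$ and let $A_i=\prod_{j\le i}X_j$, with
$A_0=1$. Each $A_i$ satisfies~\eqref{eq:tail}, and
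$A_i=1-\sum_{j\le i}(1-X_j)A_{j-1}$. Define
\[
   W_i=1-\sum_{j\le i}(1-X_j)A_{j-1}^{\le \ell}.
\]
If $A_i=1$ then $W_i=1$. Therefore $W_i^2-A_i=(W_i-A_i)^2\ge0$, and its
expectation is at most $N^22^{-\ell/h}$. Take $A^+=W_{N-1}^2$ and
$A^-=1-\sum_j(1-X_j)W_{j-1}^2$. Then $A^-\le A\le A^+$, the degrees are at most
$2\ell+3h$, and $\E[A^+-A^-]\le N^32^{-\ell/h}$. It remains to set
$\ell=\lceil h\log_2(N^3/\gamma)\rceil$. The sup norm bound follows from
$|A_i^{\le\ell}|\le(2N)^\ell$.
\end{proof}

Next we decompose $S$. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. For a finitely
supported random variable $V$ and $\lambda>0$, define the \emph{dispersion}
\[
  \tau(V;\lambda)=\min_{a\in\R}\E\,\psi\big((V-a)/\lambda\big)^2 .
\]
It is continuous and non-increasing in $\lambda$, tends to $0$ as
$\lambda\to\infty$, and satisfies $\tau(V;\lambda/2)\le4\tau(V;\lambda)$.
Let $V'$ be an independent copy of $V$, and let $M$ be a median of $V$. Then
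\begin{equation}\label{eq:median}
  \tau(V;1)\le\E\,\psi(V-V')^2,\qquad
  \E\,\psi(V-M)^2\le2\,\E\,\psi(V-V')^2\le8\,\tau(V;1).
\end{equation}
The first inequality follows by conditioning on $V'$. The second follows from
$\Pr[|V-M|\ge x]\le2\Pr[|V-V'|\ge x]$. The third follows from
$\psi(x+y)^2\le2\psi(x)^2+2\psi(y)^2$.

For any node $I$, let $S_I$ be the part of $S$ contributed by its subtree. Let
$M_I$ and $\tau_I(\lambda)$ be a median and the dispersion of the law of $S_I$
given $Y_I$. Both are functions of $Y_I$. For internal $I$, define the increment
$D_I=g_I(Y_I)+M_{I0}+M_{I1}-M_I$. The sum telescopes:
\begin{equation}\label{eq:tele}
   S=M_o+\sum_I D_I .
\end{equation}
Define the clipped sum and the \emph{marks} at scale $\lambda$ by
\[
  Z(\lambda)=\sum_I\psi(D_I/\lambda),\qquad
  \chi_I(\lambda)=\one\big[\,|D_I|>\lambda\ \text{ or }\ R_I<\tau_I(\lambda)\,\big].
\]
The terms of $Z(\lambda)$ are not centered. To correct for this, put
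$e_I=S_I-M_I$ and $v_I=\E[\psi(e_I/\lambda)\mid Y_I]$, so that $v_I=0$ at the
leaves, and let
\[
  \Delta_I(\lambda)=\psi(D_I/\lambda)+v_{I0}+v_{I1}-v_I .
\]
Then $|\Delta_I|\le4$, $|v_o|\le1$ and $Z(\lambda)=v_o+\sum_I\Delta_I(\lambda)$.

\begin{lemma}\label{lem:node}
Let $c=1/2000$. For every internal node $I$ and every fixed $\lambda>0$,
\[
  \E\big[e^{\pm c\Delta_I(\lambda)-\chi_I(\lambda)}\mid Y_I\big]\le1,\qquad
  \E\big[e^{\chi_I(\lambda)-150\,\tau_I(\lambda)}\mid Y_I\big]\le1 .
\]
\end{lemma}
\begin{proof}
Rescale so that $\lambda=1$, condition on $Y_I$, and write $\tau=\tau_I(1)$.
Given $U_I$ and $S_{I1}$, the variable $S_I$ is a translate of $S_{I0}$. Hence
$\E\,\tau_{I0}\le\tau$, and likewise $\E\,\tau_{I1}\le\tau$.
By~\eqref{eq:median}, each of $\psi(e_I)^2,\psi(e_{I0})^2,\psi(e_{I1})^2$ has
expectation at most $8\tau$. By Jensen's inequality, so does each of
$v_I^2,v_{I0}^2,v_{I1}^2$.

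Since $D_I=e_I-e_{I0}-e_{I1}$, we get $\E\,\psi(D_I)^2\le72\tau$. Consequently
\[
  \E\Delta_I^2\le4(72+24)\tau=384\tau,\qquad \tau\le\E\chi_I\le73\tau .
\]
For all real $x,y,y'$,
\[
  |\psi(x-y-y')-\psi(x)+\psi(y)+\psi(y')|
  \le36\big(\psi(x)^2+\psi(y)^2+\psi(y')^2\big).
\]
Indeed, the left side vanishes if $|x|,|y|,|y'|\le1/3$, and it is always at most
$4$. Applying this to $e_I,e_{I0},e_{I1}$ gives $|\E\Delta_I|\le864\tau$.

For $|x|\le4c$ and $\chi\in\{0,1\}$, we have
$e^{x-\chi}\le e^x-\chi/2\le1+x+x^2-\chi/2$. So the first expectation is at most
$1+(864c+384c^2-\frac12)\tau\le1$. The second is at most
$(1+73(e-1)\tau)e^{-150\tau}\le1$.
\end{proof}

We now choose the scale. The set of $\lambda>0$ with $\chi_I(\lambda)=1$ is an
interval $(0,\pi_I)$, possibly empty. We call $\pi_I\in[0,\infty)$ the
\emph{priority} of $I$. It depends only on the seeds on the branch of $I$.
Rank the internal nodes by decreasing priority, breaking ties in a fixed order.
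Given $\lambda_0>0$ and an integer $K$ with $8h\le K<N-1$, let $I^*$ be the node
of rank $K+1$, and put
\[
  \lambda^*=\max\{\pi_{I^*},\lambda_0\}.
\]
At most $K$ nodes are marked at scale $\lambda^*$. If $\lambda^*>\lambda_0$, more
than $K$ are marked at scale $\lambda^*/2$.
Let $Q_j(\lambda)$ be the sum of $\tau_I(\lambda)$ over the nodes of level $j$,
for $0\le j<h$.

\begin{lemma}\label{lem:scale}
(a) $\E\,e^{c|Z(\lambda^*)|}\le e^{2K}$.
(b) With probability at least $1-e^{-K/4}$, either $\lambda^*=\lambda_0$ or
$Q_j(\lambda^*)\ge K/(1200h)$ for some $j$.
\end{lemma}
\begin{proof}
Fix an internal node $I'$, and let $\lambda>0$ be any function of the seeds on
its branch. Reveal those seeds first and then the others from the top down.
When a node $I$ off the branch is reached, $\lambda$ and $Y_I$ are known and
$U_I$ is fresh, so Lemma~\ref{lem:node} applies. Each node on the branch
contributes at most $1$ to the exponents below. Thus
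\[
  \E\,e^{\pm cZ(\lambda)-\sum_I\chi_I(\lambda)}\le e^{h+1},\qquad
  \E\,e^{\sum_I\chi_I(\lambda)-150\sum_jQ_j(\lambda)}\le e^{h}.
\]
For (a), take $\lambda=\max\{\pi_{I'},\lambda_0\}$. On the event $I^*=I'$ we have
$\lambda=\lambda^*$ and $\sum_I\chi_I(\lambda)\le K$. Summing over $I'$ and both
signs gives $\E e^{c|Z(\lambda^*)|}\le2Ne^{K+h+1}\le e^{2K}$.

For (b), take $\lambda=\max\{\pi_{I'},\lambda_0\}/2$. Suppose that $I^*=I'$,
$\lambda^*>\lambda_0$ and $\sum_jQ_j(\lambda^*/2)\le K/300$. Then the second
exponent is at least $K/2$. By Markov's inequality, this happens for some $I'$
with probability at most $Ne^{h-K/2}\le e^{-K/4}$. Outside this event, if
$\lambda^*>\lambda_0$, some $j$ has $Q_j(\lambda^*/2)\ge K/(300h)$. Finally,
$Q_j(\lambda^*)\ge Q_j(\lambda^*/2)/4$.
\end{proof}

The next lemma says that large total dispersion makes a short interval unlikely
compared with the tail below it.

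\begin{lemma}\label{lem:shift}
Let $L\ge1$ and $0<\eps'\le1$. Let $V_i$ be finitely many independent, finitely
supported variables with $\sum_i\tau(V_i;1)\ge K'\ge4096L^3/\eps'^2$, and let
$V=\sum_iV_i$. For every $a\in\R$,
\[
   \Pr[a<V\le a+4L]\le2\eps'\Pr[V\le a]+3e^{-L}.
\]
\end{lemma}
\begin{proof}
Take independent copies $V_i'$ and condition on the unordered pairs
$\{V_i,V_i'\}$. Then $V$ is a constant plus $\sum_i|V_i-V_i'|\,x_i$, where $x$ is
a uniform vector of bits. We write it as $V(x)$. Let
$\alpha_i=\min\{|V_i-V_i'|,1\}$ and $\sigma^2=\sum_i\alpha_i^2$.
By~\eqref{eq:median} and the Chernoff bound, $\sigma^2\ge K'/2$ except with
probability $e^{-K'/8}\le e^{-L}$. Fix pairs for which this holds.

Let $p_i=16L\alpha_i/\sigma^2<1$. Obtain $x'$ from $x$ by changing each bit
$x_i=1$ to $0$ independently with probability $p_i$. The decrease $V(x)-V(x')$ is
at least $\sum_i\alpha_i\one[x_i\ne x_i']$, whose mean is $8L$. By the Chernoff
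bound,
\[
  \Pr[V(x)\le a+4L]\le\Pr[V(x')\le a]+e^{-L}.
\]
The density of $x'$ with respect to the uniform distribution is
$\prod_i(1+p_is_i)\le\exp(\sum_ip_is_i)$, where $s_i=1-2x_i'$. Under the law of
$x'$, the sum $\sum_ip_is_i$ has mean
\[
   u=\sum_ip_i^2=256L^2/\sigma^2\le\eps'^2/(8L)\le\eps'/2 .
\]
By Hoeffding's inequality, it exceeds $\eps'$ with probability at most
$e^{-\eps'^2/(8u)}\le e^{-L}$. Hence
$\Pr[V(x')\le a]\le e^{\eps'}\Pr[V(x)\le a]+e^{-L}$. Averaging over the pairs and
using $e^{\eps'}-1\le2\eps'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\Omega=c/e^3$, $L\ge2/\Omega$ and $\eta=2e^{-L\Omega/2}$, and let $K\ge2$ be
even. For every $a\in\R$ there are univariate polynomials $p_a^\pm$ of degree at
most $K$, depending continuously on $a$, such that for all real $x$,
\begin{gather*}
  p_a^-(x)\le\one[x\le a]\le p_a^+(x),\qquad |p_a^\pm(x)|\le3+|x|^K,\\
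  p_a^+(x)-p_a^-(x)\le\one[a-2L<x\le a+2L]+4\eta+4e^{c|x|-3K}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\sigma^2=L/\Omega$ and
\[
  \varphi_b(x)=\frac12+\frac1\pi\int_0^\Omega
     \frac{\sin(\omega(b-x))}{\omega}\,e^{-\sigma^2\omega^2/2}\,d\omega .
\]
With upper limit $\infty$, this would be the probability that a centered Gaussian
of variance $\sigma^2$ is at most $b-x$. The omitted part is at most
$e^{-\sigma^2\Omega^2/2}=\eta/2$ in absolute value. The Gaussian tail beyond $L$
is at most $e^{-L^2/(2\sigma^2)}=\eta/2$. So $\varphi_b$ takes values in
$[-\eta,1+\eta]$, and it is within $\eta$ of $\one[x\le b]$ when $|x-b|\ge L$.

Differentiating under the integral gives $|\varphi_b^{(K)}|\le\Omega^K$. Hence
the Taylor polynomial $t_b$ of degree $K-1$ at $0$ satisfies
\[
  |t_b(x)-\varphi_b(x)|\le(\Omega x)^K/K!\le e^{c|x|-3K}.
\]
The polynomials $p_a^\pm(x)=t_{a\pm L}(x)\pm\eta\pm(\Omega x)^K/K!$ have all the
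stated properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
Let $L=C_1\ln(2h/\delta)$, and let $K$ be the least even integer that is at least
$C_2h^3L^3/\eps^2$. Here $C_1$ and $C_2$ are sufficiently large absolute
constants. If $K\ge N-1$, then $f$ itself has degree $K$. So assume $K<N-1$.

The sum $S$ takes finitely many values. Increasing $\theta$ slightly, we may
assume that $\theta$ is not one of them. Choose $\lambda_0>0$ so that none of
them is within $2L\lambda_0$ of $\theta$.

\paragraph{The sum rarely falls near the threshold.}
Let $\mathcal W$ be the event $\theta-2L\lambda^*<S\le\theta+2L\lambda^*$. It
cannot occur when $\lambda^*=\lambda_0$. Put $K'=K/(1200h)$. Let $\Lambda_j$ be
the largest $\lambda$ with $Q_j(\lambda)\ge K'$, or $0$ if there is none. By
Lemma~\ref{lem:scale}(b), outside an event of probability $e^{-K/4}$, the event
$\mathcal W$ implies
\begin{equation}\label{eq:window}
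  \theta-2L\Lambda_j<S\le\theta+2L\Lambda_j
\end{equation}
for some $j$. Fix $j$ and condition on the seeds above level $j$. Then
$\Lambda_j$ is fixed, and $S$ is a constant plus the sum of the independent
variables $S_I$ of level $j$. If $\Lambda_j=0$, then~\eqref{eq:window} is
impossible. Otherwise, divide by $\Lambda_j$ and apply Lemma~\ref{lem:shift} with
$\eps'=\eps/(2h)$. The conditional probability of~\eqref{eq:window} is at most
$\eps/h$ times that of $S\le\theta$, plus $3e^{-L}$. Averaging and summing over
$j$, we obtain
\begin{equation}\label{eq:W}
  \Pr[\mathcal W]\le\eps\,\E f+3he^{-L}+e^{-K/4}.
\end{equation}

\paragraph{A polynomial for each ranking.}
For a list $J=(I_1,\dots,I_{K+1})$ of distinct internal nodes, let $A_J$ indicate
that these are the first $K+1$ nodes of the ranking, in this order. Then
$\sum_JA_J=1$. Define
\[
  \lambda_J=\max\{\pi_{I_{K+1}},\lambda_0\},\qquad
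  a_J=\frac{\theta-M_o}{\lambda_J}
      -\sum_{I\in J}\Big(\frac{D_I}{\lambda_J}-\psi\Big(\frac{D_I}{\lambda_J}\Big)\Big),
  \qquad P_J^\pm=p^\pm_{a_J}\big(Z(\lambda_J)\big).
\]
If $A_J=1$, then $\lambda_J=\lambda^*$ and no node outside $J$ is marked. Such
nodes have $|D_I|\le\lambda_J$, so~\eqref{eq:tele} gives
$S-\theta=\lambda_J(Z(\lambda_J)-a_J)$. By Lemma~\ref{lem:poly},
\begin{equation}\label{eq:piece}
   \sum_JA_JP_J^-\le f\le\sum_JA_JP_J^+ .
\end{equation}
By Lemmas~\ref{lem:poly} and~\ref{lem:scale}(a),
\begin{equation}\label{eq:gap}
   \E\sum_JA_J(P_J^+-P_J^-)\le\Pr[\mathcal W]+4\eta+4e^{-K}.
\end{equation}
Moreover, $|Z(\lambda_J)|\le N$ always holds. So $|P_J^\pm|\le H:=4N^K$, whether
or not $A_J=1$.

\paragraph{Removing the indicators.}
Fix $J$ and the at most $(K+1)h$ seeds on the branches of its nodes. This fixes
$\lambda_J$ and $a_J$. In the remaining seeds, $Z(\lambda_J)$ has degree $h$, so
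$P_J^\pm$ has degree $Kh$. The function $A_J$ is either zero or the conjunction,
over $I\notin J$, of the conditions that $I$ ranks below $I_{K+1}$. Each
condition depends only on the branch of $I$.

Apply Lemma~\ref{lem:and}, treating the fixed seeds as constants, with
$\gamma=\delta/(8HN^{K+1})$. We obtain $A_J^-\le A_J\le A_J^+$ of degree
$O(Kh^2)$ with conditional expected gap at most $\gamma$. The construction is
explicit, so $A_J^\pm$ is measurable in the fixed seeds. Letting those seeds vary
adds at most $(K+1)h$ to the degree. Define
\[
   F^\pm=\sum_J\Big(A_J^-P_J^\pm\pm H(A_J^+-A_J^-)\Big).
\]
These functions have degree $k=O(Kh^2)=O(\eps^{-2}h^5\log^3(2h/\delta))$ and sup
norm $N^{O(k)}$. Since $|(A_J-A_J^-)P_J^\pm|\le H(A_J^+-A_J^-)$,
inequality~\eqref{eq:piece} gives $F^-\le f\le F^+$. There are at most $N^{K+1}$
lists, so~\eqref{eq:W} and~\eqref{eq:gap} give
\[
  \E[F^+-F^-]\le\eps\,\E f+3he^{-L}+e^{-K/4}+4\eta+4e^{-K}+4HN^{K+1}\gamma .
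\]
The last term equals $\delta/2$. The four terms before it sum to at most
$\delta/2$ when $C_1$ and $C_2$ are large. \qed

\section{Extensions to graphical models}
Theorem~\ref{thm:tree} also applies to dependence along a graph. No condition on
the temperature or the alphabet size is needed.

\begin{corollary}\label{cor:tw}
Let $n\ge4$ and $\eps,\delta\in(0,1/2]$. Let $\mu$ be a distribution of finitely
valued variables $x_1,\dots,x_n$ that is a product of nonnegative functions on
the cliques of a graph of treewidth $t$. There is
$r=O\big((t+1)\eps^{-2}\log^5n\cdot\log^3((\log n)/\delta)\big)$ with the
following property. If $\mu'$ has the same marginals as $\mu$ on all sets of at
most $r$ variables, then every $f=\one[\sum_ig_i(x_i)\le\theta]$ satisfies
\[
   |\E_{\mu'}f-\E_\mu f|\le\eps\,\E_\mu f+\delta .
\]
\end{corollary}
\begin{proof}
The graph has a rooted binary tree decomposition of height $O(\log n)$ whose bags
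have at most $3t+3$ vertices~\cite{bodlaender}. Add an empty bag as a new root,
and pad with empty bags to a complete binary tree. Let the type of a node be the
assignment to its bag, and attach each $g_i$ to one bag containing $x_i$.

A bag separates the variables below it from the rest. So tables of conditional
draws, as in the proof of Theorem~\ref{thm:main}, give a tree source that
generates $\mu$. The functions $\E[F^\pm\mid x]$ sandwich $f$ on the support of
$\mu$. They are sums of functions of at most $9(t+1)k$ variables, so they have
the same expectations under $\mu$ and $\mu'$. Finally, $\mu'$ is supported on the
support of $\mu$, since the two distributions agree on every clique.
\end{proof}

\section{$1$-norm regularized soft margin optimization}\label{sec:soft}
Let $(x_i,y_i)\in\{0,1\}^n\times\{-1,1\}$, $i\in[m]$, be distinct labeled
instances. As in~\cite{kurokawa}, let $G$ be obtained by connecting NZDDs for the
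positive and the negative instances in parallel. Instance $i$ corresponds to a
path $P_i$. For $w\ge0$ and $b\ge0$ with $\sum_jw_j+b=1$, its margin
$y_i(w^\top x_i-b)$ is a path length $S(P_i)\in[-1,1]$. For $\nu\in(0,1]$,
consider
\begin{equation}\label{eq:sm}
  \max_{\rho,w,b,\xi}\ \rho-\frac1{\nu m}\sum_{i=1}^m\xi(P_i)
  \quad\text{s.t.}\quad \xi(P_i)\ge\rho-S(P_i),\ \ \xi(P_i)\ge0
  \quad(i\in[m]),
\end{equation}
with $w,b$ as above. For unrestricted $\xi$, this is the usual soft margin
problem~\cite{demiriz}, and we denote its value by $\SM(\nu)$. Let $\SM_r(\nu)$
be the value when $\xi$ has order $r$. That program has at most $(|E|+1)^r$ slack
variables.

\subsection{The slack hierarchy}
The first level is the formulation of~\cite{kurokawa}. Indeed, a function of
order $1$ is a path length. If it is nonnegative on all paths, shortest path
potentials rewrite it with edge weights $\beta_e\ge0$.

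This level can lose all the benefit of slack. Let $m_e$ be the number of paths
through $e$, and suppose that $m_e\ge\nu m$ for all $e$. Then for every path $P$,
the penalty $\sum_em_e\beta_e/(\nu m)$ is at least
$\sum_{e\in P}\beta_e\ge\rho-S(P)$. So $\SM_1(\nu)$ equals the hard margin.
Higher levels repair this.

\begin{corollary}\label{cor:soft}
Let $G$ have depth at most $2^h$, and let $\eps,\delta\in(0,1/2]$. For some
$r=O\big(\eps^{-2}h^5\log^3(2h/(\nu\delta))\big)$,
\[
   \SM\big(\nu/(1+\eps)\big)-\delta\ \le\ \SM_r(\nu)\ \le\ \SM(\nu).
\]
\end{corollary}
\begin{proof}
The upper bound is clear. For the lower bound, take an optimal $(\rho,w,b)$ for
the parameter $\nu/(1+\eps)$. We may take $\rho$ to be one of the margins, so
$\rho\in[-1,1]$. The hinge loss
\[
  (\rho-S)_+=\int_{-1}^{\rho}\one[S\le\theta]\,d\theta
\]
is a finite nonnegative combination of halfspaces with total coefficient at most
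$2$. Replace each halfspace by its function $\xi^+$ from
Theorem~\ref{thm:main}, for the uniform distribution and additive error
$\nu\delta/2$. This gives $\xi\ge(\rho-S)_+$ of order $r$ with
$\E\xi\le(1+\eps)\E(\rho-S)_++\nu\delta$. Substituting it into~\eqref{eq:sm}
proves the bound.
\end{proof}

For comparison, approximating the hinge loss uniformly by a polynomial in the
margin would give a level of order $1/(\nu\delta)$.

\subsection{Certifying a lossy compression}
A diagram may describe a population well even when a sample from that population
does not compress. Theorem~\ref{thm:main} gives a certificate for replacing the
sample by the diagram. Let $G$ now be any NZDD of depth at most $2^h$, and write
$\mu(F)=\Pr_{P\sim\mu}[F\subseteq P]$ for $F\subseteq E$.

\begin{corollary}\label{cor:cert}
Let $\mu,\eps,\delta,r,B$ be as in Theorem~\ref{thm:main}. Let $\mu'$ be any
distribution on $\calP_G$ with $|\mu'(F)-\mu(F)|\le\delta/B$ whenever $|F|\le r$.
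Then every halfspace $f$ satisfies
$|\E_{\mu'}f-\E_\mu f|\le\eps\,\E_\mu f+2\delta$.
\end{corollary}
\begin{proof}
By the weight bound, the expectations of $\xi^\pm$ under $\mu$ and $\mu'$ differ
by at most $\delta$.
\end{proof}

Each $\mu(F)$ can be computed by dynamic programming. So the condition can be
checked for a sample of $m$ paths with $m\,(2|E|)^{O(r)}$ arithmetic operations.
By Hoeffding's inequality, a sample of $(2|E|)^{O(r)}$ independent draws from
$\mu$ satisfies it with high probability.

\subsection{Testable learning over an NZDD}
The soft margin is a surrogate for the classification error. We finally minimize
that error itself, in the testable learning model of~\cite{rv}.
Algorithm~\ref{alg:learn} is the moment-matching method of~\cite{gkk}, applied to
sets of edges. We identify an instance with its path. The path of a represented
set $x$ is found by maximizing $\sum_e|\Phi(e)|$ over the paths that use only
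edges with $\Phi(e)\subseteq x$.

\begin{algorithm}[h]
\caption{Tester-learner over an NZDD}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE NZDD $G$, Markov distribution $\mu$, accuracy $\eps$.
\STATE Take $r$ and $B$ from Theorem~\ref{thm:main} with $\delta=\eps$.
       Draw $(2|E|)^{O(r)}$ examples $(P_i,y_i)$.
\STATE Reject if some $F$ with $|F|\le r$ has an empirical frequency that differs
       from $\mu(F)$ by more than $\eps/B$.
\STATE Minimize $\sum_i|y_i-\xi(P_i)|$ over functions $\xi$ of order $r$, by
       linear programming.
\ENSURE The classifier $\one[\xi\ge u]$, where $u\in[0,1]$ minimizes the
        empirical error.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:learn}
Let the examples be drawn independently from any distribution on
$\calP_G\times\{0,1\}$, and let $\mathrm{opt}$ be the least error of a halfspace.
For $\eps\in(0,1/2]$, Algorithm~\ref{alg:learn} runs in time $(2|E|)^{O(r)}$,
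where $r=O(\eps^{-2}h^5\log^3(2h/\eps))$. With probability at least $0.99$, it
rejects or outputs a classifier, not necessarily linear, with error at most
$\mathrm{opt}+6\eps$. If the paths have distribution $\mu$, it accepts with
probability at least $0.99$.
\end{corollary}
\begin{proof}
The last claim follows from Hoeffding's inequality and a union bound.
Suppose that the test passes, and let $f$ be an optimal halfspace. The empirical
mean of $\xi^+-\xi^-$ is at most $2\eps+2\eps$. Hence the mean of
$|y_i-\xi^+(P_i)|$ exceeds the empirical error of $f$ by at most $4\eps$, and the
minimizer $\xi$ does at least as well. For $u$ uniform in $[0,1]$, the classifier
$\one[\xi\ge u]$ errs on $(P_i,y_i)$ with probability at most $|y_i-\xi(P_i)|$.
So the best $u$ has empirical error at most that of $f$ plus $4\eps$.

Thresholds of functions of order $r$ include all halfspaces and have VC dimension
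at most $(|E|+1)^r$. With the stated sample size and probability at least $0.99$,
all their empirical errors are within $\eps$ of their true errors.
\end{proof}

\section{Construction of hard NZDDs}
On the cube, the order needed for constant error is a constant~\cite{dgjsv}.
We show that this fails on general diagrams, even for approximation on average.

\begin{theorem}\label{thm:lower}
For every $h\ge6$ there are an NZDD of depth $2^h+1$ with $2^{O(h\log h)}$ edges
and a halfspace $f$ with the following property. Under the uniform distribution
on paths, every $\xi$ of order $r\le h/40$ has $\E|\xi-f|>1/10$.
\end{theorem}
\begin{proof}
Let $p=20h$ and take a complete binary tree of height $h$. For each internal node
$I$, draw $a_I\in\mathbb Z_p$ and $s_I\in\{-1,1\}$ uniformly and independently.
Give the left child the digit $a_I$ and the right child the digit $a_I+s_I$.
For the $t$-th leaf, let $d(t)\in\mathbb Z_p^h$ list the digits on the way from
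the root to that leaf.

The diagram has a node $(t,d)$ for each $t\in[2^h]$ and $d\in\mathbb Z_p^h$.
Suppose that the routes to the leaves $t$ and $t+1$ first differ at position $j$.
We join $(t,d)$ to $(t+1,d')$ if $d$ and $d'$ agree before position $j$ and
$d_j'=d_j\pm1$. The root is joined to the first layer, and the last layer to the
leaf. An edge entering $(t,d)$ has label $\{(t,d)\}$, and the last edges have
empty labels. This is an NZDD whose paths correspond bijectively to the choices
of $(a,s)$.

Order the elements $(t,d)$ lexicographically by $d$, reading digits as
$0,\dots,p-1$ and breaking ties arbitrarily. Give the $i$-th smallest element the
weight $2^i$ if leaf $t$ is a right child, and $-2^i$ otherwise. Let
$f=\one[S\le0]$. The sign of $S$ is decided by the largest element on the path.
So $1-2f=1$ exactly when the walk that always enters the child with the larger
digit ends with a step to the right.

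Compare this with the walk that goes right exactly when $s_I=1$. Let $F^*(s)$ be
the last sign that it reads. The walks agree unless the addition modulo $p$ wraps
around at one of the $h$ nodes on the second walk. Hence
$\Pr[1-2f\ne F^*]\le h/p=1/20$.

Suppose that $\xi$ has order $r\le h/40$ and $\E|\xi-f|\le1/10$. Put
$q(s)=\E[1-2\xi\mid s]$. Then $\E|q-F^*|\le3/10$, so $\E[qF^*]\ge0.7$ and
$\|q\|_1\le1.3$.

A monomial of $\xi$ depends on at most $2r$ of the vectors $d(t)$. If their
routes use only one child of $I$, the digit of that child is uniform whatever
$s_I$ is. So the conditional expectation of the monomial depends only on the
signs at the nodes where these routes split. Therefore $q$ is a polynomial of
degree at most $k=2r$ in $s$. By hypercontractivity,
$\|q\|_2\le e^k\|q\|_1$ for every polynomial of degree at most $k$ on the uniform
cube~\cite[Theorem 9.22]{odonnell}.

On the other hand, expand the decision tree $F^*$. It has one Fourier coefficient
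$\pm2^{-(h-1)}$ for each lowest internal node together with a subset of its $h-1$
ancestors, and no others. Since $k-1\le(h-1)/20$, Hoeffding's inequality gives
\[
  \|(F^*)^{\le k}\|_2^2=\Pr[\mathrm{Bin}(h-1,1/2)\le k-1]\le e^{-0.4(h-1)}.
\]
Thus $0.7\le\E[qF^*]\le1.3\,e^{h/20-0.2(h-1)}$, which is false for $h\ge6$.
\end{proof}

\section{Conclusion}
We showed that, under any Markov distribution on a decision diagram and for fixed
error, halfspaces are sandwiched by functions whose order is polylogarithmic in
the depth, and that logarithmic order can be necessary. This places the edge
slack of Kurokawa et al.\ at the bottom of a hierarchy that approaches the true
soft margin at a level independent of the sample size and the width.
The gap between $\Omega(h)$ and $\tilde O(h^5)$ remains open. Our lower bound
concerns halfspaces and not the hinge loss, and we have made no attempt to obtain
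practical constants.

\end{document}
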